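# ONE-HIT DETECTION ON A NEW TARGET: LOWER BOUNDS AND CALIBRATION FROM TWO REPLICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-hit detection stops a generative model once its candidates are likely to include a hit. Conformalized Optimal Stopping does this with finite-sample false-alarm control and nearly optimal reward, provided that its verified non-hit references are exchangeable with the non-hits being generated. We determine how far this guarantee extends when generation is for a new target and the references come from earlier ones. Suppose targets are i.i.d., candidates are i.i.d. within a target, the horizon is $T$, and each of $G$ earlier targets supplies $k$ non-hits. We require false-alarm control for every population of targets, and measure reward under the homogeneous two-group working model with exact p-values. For $k=1$, no number of targets recovers the oracle reward in general. For $2\le k\le T$ and a fixed level, the worst-case reward loss is of order $\eta=T/(k\sqrt G)$ when $\eta\le1$, up to logarithmic factors in $\eta$ alone. Two replicates per target therefore suffice at every horizon, and the loss vanishes exactly when $G\gg(T/k)^2$. The upper bound needs no regularity of the hit density. It rests on a quadratic majorant for the boundary-crossing probability of a randomized walk, valid over all input laws. Against an oracle for a heterogeneous population, an example shows that even $T-1$ replicates can fail.

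## 1 INTRODUCTION

Generative discovery is organized around *targets*, such as a protein pocket or a seed molecule. A campaign produces candidates for one target, and a cheap evaluator scores them. Candidates whose status has been verified usually come from earlier campaigns. If the evaluator tends to overrate all candidates for some targets, a run of good scores may reflect the target and contain no hit.

Anonymous (2026) formulates the decision to stop as follows. Let $\nu^*$ be the index of the first hit, $T$ the generation budget, and $1=w_1\ge\dots\ge w_T>0$ the rewards. A stopping time $\tau\in\{1,\dots,T,\infty\}$ observes one p-value per candidate. The oracle reward is

$$
J^*=\sup\{J(\tau):\mathbb P_0(\tau\le T)\le\alpha\},\qquad J(\tau)=\mathbb E_{\mathcal A}[w_\tau\mathbf 1\{\nu^*\le\tau\le T\}].\tag{1}
$$

Here $\alpha\in(0,1)$, the p-values are i.i.d. uniform under $\mathbb P_0$, and $\mathbb P_{\mathcal A}$ is a two-group working model. We allow randomized rules. Conformalized Optimal Stopping (COS), the method of that paper, controls the false-alarm rate $\mathbb P(\tau<\nu^*)$ and approaches $J^*$ under regularity conditions.

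This requires references and non-hit candidates to be exchangeable. The docking study of Anonymous (2026) arranges exchangeability by pooling 83 pockets before forming trajectories. A campaign on a single new pocket need not satisfy it. We ask how much reference data is needed to keep the reward $J^*$ under the working model while controlling false alarms however the targets differ.

With $k$ non-hits from each of $G$ earlier targets, the answer depends on

$$\eta=\frac{T}{k\sqrt G}.$$

The paper makes three contributions.

(1) We prove lower bounds for all valid procedures. With $k=1$, the reward is at most $\alpha$ times the supremum of the working p-value density, for every $G$ and $T$. With $2\le k\le T$ and $\eta\le1$, some working model forces a loss of at least $c_\alpha\eta/\sqrt{\log(e/\eta)}$.

(2) In the same range, we construct a procedure that is valid for every population of targets and loses at most $C\alpha^{-1}\eta\log(e/\eta)$ under the working model. The constant $C$ is universal. When $k<T$, this calibrates a $T$-step rule without observing any complete null trajectory.

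(3) We show that the homogeneous benchmark cannot be replaced by an oracle for an arbitrary heterogeneous population. At large horizons, $k=T$ is then the exact worst-case threshold.

## 2 RELATED WORK

**Hit certification.** The objective (1), its Bellman solution and the reduction to the global null are due to Anonymous (2026). ConfHit (Laghuvarapu et al., 2026) lets the reference and generated distributions differ through a covariate shift, and its exact guarantee uses the true density ratio. We assume no such ratio. Hegazy et al. (2026) allow arbitrary dependence within a run and calibrate on labelled runs of the full length $T$. Our concern is references much shorter than a run.

**Hierarchical conformal inference.** Dunn et al. (2023) and Lee et al. (2023) construct prediction sets for one observation from a new group; see also Mallick et al. (2026). The closest earlier idea is the use of within-group pairs by Lee et al. to control the second moment of conditional miscoverage. That quantity has degree two in the group's law, so pairs estimate it without bias. An alarm probability has degree up to $T$, and our main task is to bound it by a quadratic that can be estimated accurately.

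**Mixtures and grouped observations.** Mattner (2010) and Gasparin et al. (2025) combine conditionally i.i.d. or exchangeable p-values using their marginal validity. Our bound for $k=1$ is an elementary instance of the obstruction in that setting. It is known that the exact law of pairs determines whether a mixture has a single component (Vandermeulen & Scott, 2019). Testing for overdispersion is classical (Neyman & Scott, 1966), and Tian et al. (2017) learn populations of Bernoulli parameters from few replicates. These results do not give a reward guarantee that is uniform in the horizon and the hit density. Our lower bounds use the standard mixture method (Ingster & Suslina, 2003), and our calibration step borrows the product form of betting statistics (Waudby-Smith & Ramdas, 2024).

## 3 LOWER BOUNDS FOR DETECTION ON A NEW TARGET

### 3.1 Populations of targets and the working model

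A fixed map sends scores to numbers in $[0,1]$, which we call p-values. A *target* consists of a hit probability in $[0,1)$, a p-value law $F$ for non-hits, and a p-value law for hits. A *population* $\Pi$ is a distribution over targets. It is *balanced* if $\mathbb E_\Pi F$ is uniform, so that pooled non-hit p-values are exactly calibrated.

Draw $G+1$ targets independently from $\Pi$. Each of the first $G$ supplies $k$ i.i.d. draws from its non-hit law. The last produces $T$ i.i.d. candidates, with p-values $P_1,\dots,P_T$. A *procedure* is a randomized stopping time that may also use the references. It is *valid* if

$$\mathbb P_\Pi(\tau<\nu^*)\le\alpha\qquad\text{for every population }\Pi.$$

This probability averages over the references and the new target.

In the *working model* $\mathbb P_{\mathcal A}$, every target has hit probability $b\in(0,1)$, uniform non-hit p-values, and hit density $f_1$. Put $r=1-b$ and $m=r+bf_1$. Procedures may depend on $(b,f_1,w)$. The worst-case loss is

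$$\Delta(T,k,G)=\sup_{b,f_1,w}\ \inf_{\tau\text{ valid}}\{J^*-J(\tau)\}.$$

### 3.2 Limits on the attainable reward

**Theorem 1.** *Suppose $m$ is bounded, and let $\chi=\int_0^1(m-1)^2$. Every valid procedure satisfies the following.*

*(i) If $k=1$, then $J(\tau)\le\alpha\|m\|_\infty$.*

*(ii) For every $k$ and every $\pi\in(0,1)$ with $\pi\|m\|_\infty\le1$,*
$$J(\tau)\le\frac\alpha\pi+\frac{k\chi\sqrt G}{4(1-\pi)^2}.$$

The first synthetic model of Anonymous (2026) has $b=0.1$ and hits uniform on $(0,0.2)$, so $\|m\|_\infty=1.4$. With constant rewards, its oracle reward tends to one as $T$ grows. With one reference per target, no valid procedure earns more than $1.4\alpha$.

The next result bounds the loss when references are plentiful.

**Theorem 2.** *For each $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, if $2\le k\le T$ and $\eta\le1$,*
$$\Delta(T,k,G)\ge\frac{c_\alpha\,\eta}{\sqrt{\log(e/\eta)}}.$$

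Both proofs are in Appendix B. They use validity only for balanced populations with two types of target, so knowing the pooled non-hit law exactly does not avoid either bound.

## 4 AUDITED STOPPING WITH FINITE-SAMPLE GUARANTEE

Our procedure fixes a nearly optimal rule and uses the references to decide whether to run it. We call this decision the *audit*. Throughout, $C$ denotes a universal constant whose value may change.

### 4.1 A quadratic majorant for the alarm probability

Fix $\varepsilon\in(0,1/e]$, and set

$$N=\lceil T/\varepsilon\rceil,\qquad R=\log(1/\varepsilon),\qquad\sigma=\varepsilon/\sqrt T.$$

A *walk rule* reads cells $I_t\in[N]=\{1,\dots,N\}$. It has a score function $\ell:[N]\to[-2R-2,2R+2]$ and barriers $(B_t)\in[-R,R]^T$, drawn in advance from a finitely supported law. It tracks

$$Z_t=\sum_{s\le t}\{\ell(I_s)+\zeta_s\},\qquad\zeta_s\overset{\rm iid}\sim\mathrm{Unif}[-\sigma,\sigma].$$

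The rule raises an alarm if $Z_t>B_t$, abandons the run with $\tau=\infty$ if $Z_t\le-R$, and otherwise continues. Write $\theta(F)$ for its alarm probability when the cells are i.i.d. from $F$. Let $U$ be the uniform law on $[N]$.

**Proposition 1.** *For every working model and reward schedule, there are a randomized map from p-values to cells, taking the uniform law to $U$, and a walk rule $\tau$ such that*
$$\theta(U)\le\alpha+4\varepsilon,\qquad J(\tau)\ge J^*-8\varepsilon.$$

The main technical result bounds the polynomial $\theta$ by a quadratic that touches it at $U$. Below, $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Proposition 2.** *For every walk rule there is a map $\Phi$ from $[N]$ to a Euclidean space such that $\|\mathbb E_U\Phi\|=1$ and*
$$\theta(F)\le\theta(U)+\|\mathbb E_F\Phi\|^2-1\qquad\text{for every law }F\text{ on }[N].\tag{2}$$
*Moreover,*
$$\|\mathrm{Cov}_U\Phi\|_{\rm HS}\le CTR,\qquad\max_i\|\Phi(i)\|^2\le CT^2R/\sqrt\varepsilon.\tag{3}$$

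Two replicates give an unbiased estimate of the right side of (2), and (3) controls its variance. For comparison, the quadratic $T\chi^2(F\,\|\,U)$ has Hilbert–Schmidt norm $T\sqrt{N-1}$, so an audit based on it would pay for the number of cells. We avoid this cost by bounding the *square* of the Hessian of $\theta$ by an operator of small trace, and then taking operator square roots. Appendices C and D prove the two propositions.

### 4.2 The audit

Take $\varepsilon=\eta$. For a reference target with cells $I_1,\dots,I_k$, compute

$$Y=\frac1{k(k-1)}\sum_{i\ne j}\langle\Phi(I_i),\Phi(I_j)\rangle-1.\tag{4}$$

In an arbitrary population, the mean of $Y$ may come from values too rare to appear among $G$ targets. We therefore clip $Y$ to $[-M,M]$, call the result $\bar Y$, and compensate for the clipping by setting

$$W=\bar Y+\frac{2\bar Y^2}{c_0M}.\tag{5}$$

Here $c_0$ is a universal constant. The parameters $M$ and $\gamma$ are universal multiples of $G\eta R$ and $\eta R$, chosen in Appendix E. Given the values $W_1,\dots,W_G$, *audited stopping* runs the walk rule with probability

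$$\min\left\{1,\ \prod_{g=1}^G\Big(1-\frac{W_g+\gamma}{\alpha G}\Big)\right\}\tag{6}$$

and otherwise raises no alarm. If $\eta>1/e$ or $\gamma>\alpha/2$, it never raises an alarm. Denote the procedure by $\hat\tau$.

**Theorem 3.** *Let $2\le k\le T$ and $\eta\le1$. For every $b$, $f_1$ and $w$, audited stopping is valid, and under the working model*
$$J^*-J(\hat\tau)\le\frac C\alpha\,\eta\log\frac e\eta.$$

Together with the lower bounds, this locates the transition with no logarithmic factor in $T$.

**Corollary 1.** *Fix $\alpha$ and consider any sequence of triples $(T,k,G)$ with $k\le T$.*

*(i) If $k\ge2$, then $\Delta\to0$ if and only if $Gk^2/T^2\to\infty$.*

*(ii) If $Gk^2/T^2\to0$, or if $k=1$ and $T\to\infty$, then $\Delta\to1-\alpha$.*

A loss of $1-\alpha$ is attainable with no references, by running an oracle rule with probability $\alpha$. In terms of the total number $n=kG$ of verified non-hits, $\eta=T/\sqrt{kn}$. The required total therefore falls from order $T^2$ at $k=2$ to order $T$ at $k=T$.

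## 5 HETEROGENEOUS WORKING POPULATIONS

One could also ask for oracle reward when the working model is itself a heterogeneous population $\Pi$. Let $J^*(\Pi)$ be the supremum of the reward under $\Pi$ over rules whose alarm probability, on $T$ non-hits from one $\Pi$-distributed target, is at most $\alpha$.

**Proposition 3.** *(i) If $k\ge T$, then for every $\Pi$ and $w$ some valid procedure earns at least $J^*(\Pi)-5/(\alpha\sqrt G)$ under $\Pi$.*

*(ii) Let $w\equiv1$ and $\varepsilon\in(0,1)$. For all sufficiently large $T$, there is a balanced $\Pi$ with $J^*(\Pi)\ge1-\varepsilon$ under which every valid procedure with $k\le T-1$ earns at most $\alpha+\varepsilon$, for every $G$.*

The example, given in Appendix F, uses the secret-sharing scheme of Shamir (1979). It is artificial, but it shows that any extension of Theorem 3 must restrict the working population.

## 6 DISCUSSION

The reward of the homogeneous oracle remains attainable when false alarms must be controlled across all populations of targets. It requires at least two non-hits per reference target and, for $k\le T$, many more than $(T/k)^2$ targets.

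Three limitations remain. First, Theorems 2 and 3 differ by a factor $\log^{3/2}(e/\eta)$, and we have not matched their dependence on $\alpha$. Second, validity holds for any score-to-p-value map built from independent data, but the reward bound assumes that this map is exact under the working model. We do not analyze the cost of estimating it. Third, the audit may abstain when targets really do differ. Its constants are not optimized, and we have not evaluated it numerically.

## A TWO BASIC IDENTITIES

Both identities follow the argument of Anonymous (2026, Proposition A.1). For a target with hit probability $b'$ and non-hit law $F$, independence gives

$$\mathbb P(\tau=t,\ \nu^*>t)=(1-b')^t\,\mathbb P_F(\tau=t),$$

where the inputs are i.i.d. from $F$ under $\mathbb P_F$. Summing over $t$,

$$\mathbb P(\tau<\nu^*)\le\mathbb P_F(\tau\le T).\tag{A.1}$$

For the working model, let $L_t=\prod_{s\le t}m(P_s)$, and set all payoffs to zero at $\tau=\infty$. The same equality gives

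$$J(\tau)=\mathbb E_{\mathcal A}[w_\tau]-\mathbb E_0[w_\tau r^\tau]=\mathbb E_0[w_\tau(L_\tau-r^\tau)].\tag{A.2}$$

Under $\mathbb P_0$ and $\mathbb P_{\mathcal A}$, the references are i.i.d. uniform and act as independent randomization.

## B PROOFS OF THE LOWER BOUNDS

### B.1 Proof of Theorem 1

Fix $\pi$ as in (ii). Let $\xi=1$ with probability $\pi$, and $\xi=-\pi/(1-\pi)$ otherwise. Consider targets with no hits and non-hit density $1+\xi(m-1)$. The two densities are $m$ and $(1-\pi m)/(1-\pi)\ge0$. The population is balanced because $\mathbb E\xi=0$.

Let $d$ be the total variation distance between the reference laws in this population and in the working model. Every alarm in this population is false. With probability $\pi$, the new target produces p-values with exactly the working law. Therefore

$$\alpha\ge\pi\{\mathbb P_{\mathcal A}(\tau\le T)-d\}\ge\pi\{J(\tau)-d\}.$$

If $k=1$, then $d=0$, and letting $\pi\uparrow1/\|m\|_\infty$ proves (i).

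For (ii), let $\xi'$ be an independent copy of $\xi$. The variable $\xi\xi'$ has mean zero and lies in an interval of length at most $(1-\pi)^{-2}$. By Hoeffding's lemma, the likelihood ratio of one target's references has second moment

$$\mathbb E(1+\chi\xi\xi')^k\le\mathbb Ee^{k\chi\xi\xi'}\le\exp\left\{\frac{k^2\chi^2}{8(1-\pi)^4}\right\}.$$

Kullback–Leibler divergence is at most the logarithm of this moment, and it adds over targets. Pinsker's inequality gives $d\le k\chi\sqrt G/\{4(1-\pi)^2\}$. □

### B.2 Proof of Theorem 2

In this proof, constants may depend on $\alpha$.

*1. A model in which missed alarms are costly.* Let $a=1-\alpha^{1/T}$. Take $b=1/2$, $w\equiv1$, and hits uniform on $[0,1-a]$. The event $E=\{\max_tP_t\le1-a\}$ has $\mathbb P_0(E)=\alpha$. On $E$, the ratio $L_T$ equals a constant $x\ge1$. Off $E$, it is at most $x/2$. Stopping at time $T$ on $E$ shows that $J^*\ge\alpha(x-r^T)$.

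For a valid procedure, let $\psi$ be the $\mathbb P_0$-probability of no alarm given $E$ and the references. Put $u=\alpha\mathbb E_0\psi$. Then $\mathbb P_0(E,\tau\le T)=\alpha-u$, and validity forces $\mathbb P_0(E^c,\tau\le T)\le u$. Hence

$$J(\tau)\le\mathbb E_0[(L_T-r^T)\mathbf 1\{\tau\le T\}]\le(\alpha-u)(x-r^T)+u(x/2-r^T).$$

It follows that

$$J^*-J(\tau)\ge\tfrac\alpha2\,\mathbb E_0\psi.\tag{B.1}$$

*2. A population that forces abstention.* For small $h>0$, define

$$\delta=h\,\frac{\mathbf 1_{(1-a,1]}-a}{\sqrt{Ta(1-a)}}.$$

We have $\int\delta=0$ and $\int\delta^2=h^2/T$. Since $Ta/(1-a)\ge\log(1/\alpha)$ and $1-a\ge\alpha$, also $\|\delta\|_\infty\le Ch$. Let $\Pi$ give equal weight to two targets with no hits and densities $1\pm\delta$. Keeping the first two even terms of the binomial expansion, and using $T\ge2$,

$$\mathbb P_\Pi(E)\ge\alpha\left\{1+\binom T2\frac{h^2a}{T(1-a)}\right\}\ge\alpha\left\{1+\frac{h^2}4\log\frac1\alpha\right\}.$$

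Given $E$, the trajectory is uniform on $[0,1-a]^T$ under both $\Pi$ and $\mathbb P_0$. Validity thus gives $\mathbb P_\Pi(E)(1-\mathbb E_\Pi\psi)\le\alpha$, so

$$\mathbb E_\Pi\psi\ge ch^2.\tag{B.2}$$

*3. A high moment of the reference likelihood ratio.* Set $q=1+\lceil\log(e/\eta)\rceil$ and $h^2=c_1\eta/\sqrt q$. Since $\eta q^{3/2}$ is bounded, $qh$ is uniformly small when $c_1$ is small.

Let $\xi_1,\dots,\xi_q$ be independent uniform signs with sum $S$, and put $X=\int\prod_j(1+\xi_j\delta)-1$. Then $\mathbb EX=0$. When $q\|\delta\|_\infty\le1/2$, the logarithm of the product is $S\delta+O(q\delta^2)$. The product therefore differs from $1+S\delta$ by at most $C(S^2+q)\delta^2$. Consequently,

$$|X|\le C(S^2+q)h^2/T,\qquad\mathbb EX^2\le Cq^2h^4/T^2.$$

As $k\le T$, a small $c_1$ ensures $k|X|\le1$. Let $\Lambda$ be the likelihood ratio of all references under $\Pi$ relative to $\mathbb P_0$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and decreasing $c_1$ if needed,

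$$\mathbb E_0\Lambda^q=\{\mathbb E(1+X)^k\}^G\le\exp(Gk^2\mathbb EX^2)\le\exp(Cq^2h^4/\eta^2)\le e^q.$$

*4. Conclusion.* Since $0\le\psi\le1$, Hölder's inequality gives $\mathbb E_\Pi\psi\le e(\mathbb E_0\psi)^{1-1/q}$. Our choice of $q$ keeps $(h^2)^{1/(q-1)}$ bounded away from zero. Thus (B.2) yields $\mathbb E_0\psi\ge c'h^2$, and (B.1) completes the proof. □

## C NEAR-OPTIMALITY OF WALK RULES

We first record a form of the Bellman argument of Anonymous (2026) that allows atoms.

**Lemma C.1.** *Under $\mathbb P_0$, let $L_t$ be a product of i.i.d. positive factors of mean one, each independent of the past in the given filtration. Let $\theta(\tau)=\mathbb P_0(\tau\le T)$ and $J(\tau)=\mathbb E_0[w_\tau(L_\tau-r^\tau)]$. For every $\tau$ and $\varepsilon>0$, some finite mixture $\tau'$ of threshold rules $\inf\{t:L_t>\beta_t\}$, with $\beta_t\in[0,\infty]$, satisfies $\theta(\tau')\le\theta(\tau)+\varepsilon$ and $J(\tau')\ge J(\tau)-\varepsilon$.*

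*Proof.* Fix $\lambda\ge0$. For the objective $J-\lambda\theta$, the stopping payoff at $L_t=x$ is $Q_t(x)=w_t(x-r^t)-\lambda$. The continuation values are $H_T=0$ and $H_t(x)=\mathbb E_0\max(Q_{t+1},H_{t+1})(xL_1)$. By backward induction, $H_t$ is $w_t$-Lipschitz. Hence $Q_t-H_t$ is continuous and nondecreasing. The optimal rule, which stops when $Q_t>H_t$, is therefore a threshold rule.

Suppose the closed convex hull of the pairs $(\theta,J)$ of threshold rules missed the quadrant $\{\theta\le\theta(\tau),\ J\ge J(\tau)\}$. The hull is compact, so some functional $\mu J-\lambda\theta$ with $\mu,\lambda\ge0$ would be strictly larger at $\tau$ than at every threshold rule. If $\mu>0$, this contradicts the previous paragraph. If $\mu=0$, it fails at the rule that never stops. □

*Proof of Proposition 1.*

*1. Sort the evidence.* Let $V_t$ be the randomized probability integral transform of $-m(P_t)$ under $\mathbb P_0$. It is uniform under $\mathbb P_0$, and $m(P_t)=m^\downarrow(V_t)$ almost surely, where $m^\downarrow$ is the decreasing rearrangement of $m$. Thus $V_t$ has density $m^\downarrow$ under $\mathbb P_{\mathcal A}$. By (A.2) and Lemma C.1, some mixture $\tau_1$ of threshold rules has $\theta\le\alpha+\varepsilon$ and $J\ge J^*-2\varepsilon$. It is nondecreasing in each $V_t$.

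*2. Pass to cells.* Set $I_t=\lceil NV_t\rceil$. Given $I_t$, draw $V'_t$ from $m^\downarrow$ conditioned on that cell, and let $\tau_2=\tau_1(V')$. Under $\mathbb P_{\mathcal A}$, the times $\tau_1$ and $\tau_2$ have the same law.

Under $\mathbb P_0$, the variables $V''_t=V_t-1/N\pmod 1$ are i.i.d. uniform. With probability at least $1-T/N\ge1-\varepsilon$, we have $V'_t\ge V''_t$ for all $t$, and then $\tau_2\ge\tau_1(V'')$. Both $\mathbf 1\{\tau\le T\}$ and $w_\tau r^\tau$ are nonincreasing in $\tau$ and lie in $[0,1]$. By (A.2), $\tau_2$ has $\theta\le\alpha+2\varepsilon$ and $J\ge J^*-3\varepsilon$.

*3. Add noise.* Let $\bar m(i)$ be the average of $m^\downarrow$ on cell $i$. For rules that use only cells and independent randomness, (A.2) holds with $\bar L_t=\prod_{s\le t}\bar m(I_s)$.

Define $\ell(i)=\log\{\bar m(i)/\mathbb Ee^{\zeta_1}\}$, and let $J'$ be the reward with $e^{Z_t}$ in place of $\bar L_t$. The ratio $e^{Z_T}/\bar L_T$ is independent of the cells. It has mean one and variance

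$$(\sigma\coth\sigma)^T-1\le e^{\varepsilon^2/3}-1\le\varepsilon^2.$$

Since $|e^{Z_t}-\bar L_t|$ is a submartingale, $|J-J'|\le\varepsilon$ for every such rule. Apply Lemma C.1 to $J'$ and $\tau_2$. This gives a mixture $\tau_3$ of rules $\inf\{t:Z_t>B_t\}$ with $\theta\le\alpha+3\varepsilon$ and $J'\ge J^*-5\varepsilon$.

*4. Confine the walk.* Obtain $\tau_4$ by projecting the barriers onto $[-R,R]$ and abandoning when $Z_t\le-R$. Then $\tau_4\ge\tau_3$ on $\{\max_tZ_t\le R\}$, and $\tau_4\le\tau_3$ on $\{\min_tZ_t>-R\}$.

Let $d\mathbb P'=e^{Z_T}d\mathbb P_0$. By Ville's inequality, the first event fails with $\mathbb P_0$-probability at most $\varepsilon$, and the second fails with $\mathbb P'$-probability at most $\varepsilon$. Since $J'=\mathbb E'[w_\tau]-\mathbb E_0[w_\tau r^\tau]$, the rule $\tau_4$ has $\theta\le\alpha+4\varepsilon$ and $J\ge J'-\varepsilon\ge J^*-8\varepsilon$.

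Finally, clip $\ell$ to $[-2R-2,2R+2]$. A running walk lies in $[-R,R]$ and $\sigma\le1$, so a clipped step ends the run with the same decision as the original step. The rule is unchanged, and it is now a walk rule. □

## D THE QUADRATIC MAJORANT

**Notation.** Write $\langle h,h'\rangle=N^{-1}\sum_ih(i)h'(i)$, and let $\mathcal H$ be the space of real functions on $[N]$ with mean zero. A law $F$ has density $1+\delta_F$ relative to $U$, with $\delta_F\in\mathcal H$. We regard $\theta$ as a polynomial in $\delta_F$ and write $\partial_h$ for the derivative in direction $h\in\mathcal H$.

Let $D=3R+3$. Up to and including its last step, the walk stays in $[-D,D]$. For integers $j\ne0$, define

$$u_j=\frac{\pi j}D,\qquad e_j(i)=e^{\mathrm iu_j\ell(i)},\qquad s_j=\frac{\sin\sigma u_j}{\sigma u_j},\qquad z_j(F)=s_j\,\mathbb E_Fe_j.$$

Thus $z_j(F)$ is the characteristic function of one step at frequency $u_j$. Also put

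$$n_j=\min\left\{T,\frac1{1-|z_j(U)|}\right\},\qquad a_j=\frac{|s_j|\,n_j}{|j|}.$$

### D.1 A mixed bound on the Hessian

**Lemma D.1.** *For every law $F$, every $x\in[0,1)$ and all $h,h'\in\mathcal H$, the law $F_x=(1-x)U+xF$ satisfies*
$$|\partial_{h'}\partial_h\theta(F_x)|\le\frac{2\sqrt T\,\|h'\|}{(1-x)^{3/2}}\sum_{j\ne0}a_j|\langle h,e_j\rangle|.$$

*Proof.* The right side does not involve the barriers, so we may condition on them.

*1. The first derivative.* Let $\rho$ be the time of alarm or abandonment, with $\rho=\infty$ if neither occurs. Let $V_t(y)$ be the probability of an eventual alarm when a running walk lands at $y$ at time $t$.

For fixed later steps, raising $y$ cannot destroy an alarm. The set of $y\in[-D,D]$ that lead to an alarm is therefore an interval. The $j$-th Fourier coefficient of its indicator has modulus at most $1/(\pi|j|)$. Hence

$$\widehat V_t(j)=\frac1{2D}\int_{-D}^DV_t(y)e^{-\mathrm iu_jy}\,dy$$

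is the expectation of a path functional bounded by $1/(\pi|j|)$.

Set $p_t(j)=\mathbb E[e^{\mathrm iu_jZ_t}\mathbf 1\{\rho>t\}]$. Differentiate $\theta$ with respect to the law of each cell in turn. At time $t$, paths with $\rho<t$ contribute nothing because $h$ has mean zero. Thus

$$\partial_h\theta=\sum_{t=1}^T\frac1N\sum_ih(i)\,\mathbb E\big[\mathbf 1\{\rho\ge t\}V_t(Z_{t-1}+\ell(i)+\zeta_t)\big].$$

The noise has a bounded density, so Parseval's identity applies. The zero frequency vanishes, which leaves

$$\partial_h\theta=\sum_{j\ne0}s_j\langle h,e_j\rangle\Gamma_j,\qquad\Gamma_j=\sum_{t=1}^Tp_{t-1}(j)\widehat V_t(j).\tag{D.1}$$

*2. Differentiation by the score.* Work at $F_x$, whose density $f$ is at least $1-x$. For any bounded path functional $X$, we have $\partial_{h'}\mathbb EX=\mathbb E[XS]$, where $S=\sum_{t\le T}h'(I_t)/f(I_t)$. The summands are independent and centered, so

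$$(\mathbb ES^2)^{1/2}\le\kappa:=\|h'\|\sqrt{T/(1-x)}.$$

In particular, $|\partial_{h'}\widehat V_t(j)|\le\kappa/(\pi|j|)$.

*3. Summation over time.* Fix $j$, and write $z=z_j(F_x)$ and $n=\sum_{t=0}^{T-1}|z|^t$. Put $c_0=1$ and $c_t=-\mathbb E[e^{\mathrm iu_jZ_t}\mathbf 1\{\rho=t\}]$ for $t\ge1$. Then $p_t=zp_{t-1}+c_t$, so $p_t=\sum_{s=0}^tz^{t-s}c_s$. The events $\{\rho=t\}$ are disjoint, which gives

$$\sum_s|c_s|\le2,\qquad\sum_s|\partial_{h'}c_s|\le\kappa.$$

Cauchy–Schwarz for a single step gives $|\partial_{h'}z|\le\kappa\sqrt{(1-|z|^2)/T}$. Since $n\le T$ and $n(1-|z|)\le1$, we have $n^2(1-|z|^2)\le2T$. Therefore

$$\sum_{t<T}|\partial_{h'}(z^t)|\le n^2|\partial_{h'}z|\le\sqrt2\,n\kappa.$$

The convolution formula now yields

$$\sum_{t<T}|p_t|\le2n,\qquad\sum_{t<T}|\partial_{h'}p_t|\le(1+2\sqrt2)n\kappa\le4n\kappa.$$

By the product rule, $|\partial_{h'}\Gamma_j|\le6n\kappa/(\pi|j|)\le2n\kappa/|j|$.

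*4. Conclusion.* We have $1-|z|\ge(1-x)(1-|z_j(U)|)$, so $n\le n_j/(1-x)$. The terms of (D.1) and their derivatives are $O(j^{-2})$, locally uniformly among laws of full support. We may thus differentiate term by term, and the bound follows. □

### D.2 Proof of Proposition 2

*1. Frequency weights.* Let $j_0=D/\varepsilon$ and $\omega_j=|j|^{-1}\min(1,j_0/|j|)$. Then

$$\Omega:=\sum_{j\ne0}\omega_j\le2(\log j_0+3)\le CR.$$

The inequality $\csc^2y\ge y^{-2}+1/3$ follows from the Laurent series for $0<|y|<\pi$, and from $\csc^2y\ge1$ otherwise. It gives $s_j^2/(1-s_j^2)\le3/(\sigma u_j)^2$. Since $|z_j(U)|\le|s_j|$, we have $n_j\le2/(1-s_j^2)$. Hence

$$s_j^2n_j\le\min\{T,\,6/(\sigma u_j)^2\}\le Tj^2\omega_j^2.$$

Let $\tilde e_j=e_j-\mathbb E_Ue_j$. Then $\|\tilde e_j\|^2:=\mathbb E_U|\tilde e_j|^2\le1-|z_j(U)|^2\le2/n_j$. Together with $n_j\le T$, this gives

$$a_j\le T\omega_j,\qquad a_j\|\tilde e_j\|\le\sqrt{2T}\,\omega_j.\tag{D.2}$$

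*2. An operator of small trace.* Define a positive semidefinite operator $K$ on $\mathcal H$ by

$$\langle h,Kh\rangle=\Omega\sum_{j\ne0}\frac{a_j^2}{\omega_j}|\langle h,\tilde e_j\rangle|^2.$$

By Cauchy–Schwarz, $\sum_ja_j|\langle h,e_j\rangle|\le\langle h,Kh\rangle^{1/2}$.

Let $d_i=N\mathbf 1_{\{i\}}-1\in\mathcal H$. These vectors satisfy $\langle d_i,h\rangle=h(i)$ for mean-zero $h$, as well as $\|d_i\|^2\le N$ and $\mathbb E_Fd_I=\delta_F$. From (D.2) and $|\tilde e_j|\le2$,

$$\operatorname{tr}K\le2T\Omega^2,\qquad\langle d_i,Kd_i\rangle\le4T^2\Omega^2.\tag{D.3}$$

*3. Take square roots.* Let $A_x$ be the Hessian of $\theta$ at $F_x$, a symmetric operator on $\mathcal H$. Maximizing over unit vectors $h'$ in Lemma D.1 shows that

$$A_x^2\preceq4T(1-x)^{-3}K.$$

The square root is operator monotone: $0\preceq A\preceq B$ implies $A^{1/2}\preceq B^{1/2}$ (Bhatia, 1997, Chapter V). Consequently,

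$$A_x\preceq(A_x^2)^{1/2}\preceq2\sqrt T(1-x)^{-3/2}K^{1/2}.$$

Let $\dot\theta\in\mathcal H$ be the gradient at $U$. Taylor's formula and $\int_0^1(1-x)^{-1/2}dx=2$ give

$$\theta(F)-\theta(U)-\langle\dot\theta,\delta_F\rangle=\int_0^1(1-x)\langle\delta_F,A_x\delta_F\rangle\,dx\le4\sqrt T\,\langle\delta_F,K^{1/2}\delta_F\rangle.\tag{D.4}$$

*4. The feature map.* Define

$$\Phi(i)=\big(1+\dot\theta(i)/2,\ \ 2T^{1/4}K^{1/4}d_i\big)\in\mathbb R\oplus\mathcal H.$$

Then $\mathbb E_U\Phi=(1,0)$ and

$$\|\mathbb E_F\Phi\|^2-1=\langle\dot\theta,\delta_F\rangle+\tfrac14\langle\dot\theta,\delta_F\rangle^2+4\sqrt T\,\langle\delta_F,K^{1/2}\delta_F\rangle.$$

So (D.4) implies (2).

The score identity at $U$ gives $\|\dot\theta\|\le\sqrt T$. Also $|\dot\theta(i)|\le T$, because $\dot\theta(i)=\sum_t\{\mathbb P_U(\text{alarm}\mid I_t=i)-\theta(U)\}$.

For independent uniform cells $I,I'$, the norm $\|\mathrm{Cov}_U\Phi\|_{\rm HS}$ is the $L^2$ norm of $\langle\Phi(I)-\mathbb E_U\Phi,\Phi(I')-\mathbb E_U\Phi\rangle$. The covariance of $d_I$ is the identity on $\mathcal H$. Hence

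$$\|\mathrm{Cov}_U\Phi\|_{\rm HS}\le\tfrac14\|\dot\theta\|^2+4\sqrt{T\operatorname{tr}K}\le CTR.$$

Finally, (D.3) gives

$$\|K^{1/4}d_i\|^2\le\|d_i\|\,\langle d_i,Kd_i\rangle^{1/2}\le2\sqrt N\,T\Omega.$$

Since $N\le2T/\varepsilon$, the second bound in (3) follows. □

## E VALIDITY AND REWARD OF THE AUDIT

### E.1 A bounded statistic for each target

**Lemma E.1.** *There is a universal $c_0>0$ with the following property. Let $k\ge2$, and let $\Phi$ be as in Proposition 2. Put $\beta=\max_i\|\Phi(i)\|^2$ and $v_0=\mathbb E_UY^2$. If $M\ge\max(1,\beta/k^2)$, the statistic (5) satisfies*
$$\mathbb E_FW\ge\theta(F)-\theta(U)\quad\text{for every }F,$$
*together with $|W|\le CM$, $\ 0\le\mathbb E_UW\le Cv_0/M$ and $\mathbb E_UW^2\le Cv_0$.*

*Proof.* Fix $F$. Write $\mu=\mathbb E_F\Phi$, $\Sigma=\mathrm{Cov}_F\Phi$, $s=\|\Sigma\|_{\rm HS}$ and $v=\mathbb E_FY^2$. Put $\xi_i=\Phi(I_i)-\mu$ and $X_{ij}=\langle\xi_i,\xi_j\rangle$, noting that $\|\xi_i\|^2\le4\beta$. The Hoeffding decomposition of (4) is

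$$Y=(\|\mu\|^2-1)+Y_1+Y_2,\qquad Y_1=\frac2k\sum_i\langle\mu,\xi_i\rangle,\qquad Y_2=\binom k2^{-1}\sum_{i<j}X_{ij}.$$

Its terms are orthogonal, so

$$v=(\|\mu\|^2-1)^2+\frac{4\langle\mu,\Sigma\mu\rangle}k+\frac{2s^2}{k(k-1)}.\tag{E.1}$$

In particular, $\|\mu\|^2\le1+\sqrt v$ and $s\le k\sqrt v$.

*1. The fourth moment.* We prove directly an inequality of the type studied by Giné et al. (2000):

$$\mathbb E_FY^4\le Cv(v+M^2).\tag{E.2}$$

The constant term of $Y$ has fourth power at most $v^2$. Each summand of $Y_1$ has square at most $16\beta\|\mu\|^2/k^2\le16M(1+\sqrt v)$. Thus $\mathbb EY_1^4\le3v^2+16M(1+\sqrt v)v$.

Expand $\mathbb EY_2^4$ over multigraphs with four edges. A vertex of degree one makes the expectation zero. The remaining cases are as follows.

- On two vertices, $\mathbb EX_{12}^4\le16\beta^2s^2$.
- On three vertices, two double edges give $\mathbb EX_{12}^2X_{13}^2=\mathbb E\langle\xi_1,\Sigma\xi_1\rangle^2\le4\beta s^3$. By Cauchy–Schwarz, the same bound holds for $|\mathbb EX_{12}^2X_{13}X_{23}|$.
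- On four vertices, two double edges give $s^4$, and a cycle gives $\operatorname{tr}\Sigma^4\le s^4$.

Therefore

$$\mathbb EY_2^4\le Ck^{-8}(k^2\beta^2s^2+k^3\beta s^3+k^4s^4)\le C(M^2v+Mv^{3/2}+v^2).$$

As $M\ge1$, these bounds prove (E.2).

*2. Clipping.* Interpreting $0/0$ as zero, we have $Y^4/\bar Y^2\le Y^2+Y^4/M^2$. Cauchy–Schwarz gives $v^2\le\mathbb E\bar Y^2\,(v+\mathbb EY^4/M^2)$. By (E.2), there is a universal $c_0>0$ with

$$\mathbb E_F\bar Y^2\ge c_0\min(v,M^2).$$

Also $|Y-\bar Y|\le Y^2/M$. If $v\le M^2$, then by (2),

$$\mathbb E_FW\ge\mathbb E_FY-v/M+2v/M\ge\theta(F)-\theta(U).$$

If $v>M^2$, then $\mathbb E_FW\ge-M+2M\ge1$. This proves the first claim, which includes $\mathbb E_UW\ge0$. The other bounds follow from $|W|\le C|\bar Y|$, $\ W\le Y+CY^2/M$ and $\mathbb E_UY=0$. □

### E.2 Exact validity

**Lemma E.2.** *Consider a rule whose alarm probability is $\theta(F)$ on i.i.d. inputs from $F$. Let $0<\gamma\le\alpha/2$ and $\theta_0\le\alpha+\gamma$. Suppose a statistic $W$ of one target's references satisfies $|W|\le G\gamma$ and $\mathbb E_FW\ge\theta(F)-\theta_0$ for all $F$. Then running the rule with probability (6) is valid.*

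*In any population with $0\le\mathbb EW\le\gamma$ and $\mathbb EW^2\le G\gamma^2$, the rule is run with probability at least $1-4\gamma/\alpha$.*

*Proof.* Let $\Xi$ be the product in (6). Its factors are i.i.d. and nonnegative. For any population, put $\bar\theta=\mathbb E_\Pi\theta(F)$. Then $\mathbb E(W+\gamma)\ge\bar\theta-\alpha$, so $\mathbb E\,\Xi\le e^{1-\bar\theta/\alpha}$. The new target is independent of the references. By (A.1) and the inequality $ye^{1-y}\le1$,

$$\mathbb P_\Pi(\tau<\nu^*)\le\bar\theta\,e^{1-\bar\theta/\alpha}\le\alpha.$$

Under the moment conditions, each factor has mean in $[1-2\gamma/(\alpha G),1]$ and variance at most $\gamma^2/(\alpha^2G)$. Thus

$$1-2\gamma/\alpha\le\mathbb E\,\Xi\le1,\qquad\operatorname{Var}\Xi\le e^{\gamma^2/\alpha^2}-1\le4\gamma^2/\alpha^2.$$

It follows that $\mathbb E(1-\Xi)_+\le4\gamma/\alpha$. □

### E.3 Proof of Theorem 3

If $\eta>1/e$, the claimed bound exceeds one for $C\ge2$. Otherwise, apply Propositions 1 and 2 with $\varepsilon=\eta$. Within any target, the cells of non-hits are i.i.d. from some law on $[N]$.

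We have $(T/k)^2=G\eta^2\ge1$. By (3) and (E.1),

$$v_0\le C\{TR/k+(TR/k)^2\}\le CG\eta^2R^2,\qquad\beta/k^2\le CG\eta^{3/2}R.$$

Since $G\eta\ge1$, a sufficiently large universal multiple $M$ of $G\eta R$ meets the condition of Lemma E.1. A sufficiently large universal multiple $\gamma$ of $\eta R$ then satisfies

$$\theta(U)\le\alpha+\gamma,\qquad|W|\le G\gamma,\qquad0\le\mathbb E_UW\le\gamma,\qquad\mathbb E_UW^2\le G\gamma^2.$$

If $\gamma>\alpha/2$, never stopping is valid and loses at most $1<2\gamma/\alpha$. Otherwise, Lemma E.2 with $\theta_0=\theta(U)$ proves validity. The audit is independent of the new trajectory, so

$$J(\hat\tau)\ge J^*-8\eta-4\gamma/\alpha.\qquad\square$$

### E.4 Proof of Corollary 1

For (i), Theorems 2 and 3 cover $\eta\le1$. The loss is nonincreasing in $G$, since references can be ignored. When $\eta>1$, comparison with $\lceil(T/k)^2\rceil$ targets therefore bounds $\Delta$ below by a positive constant.

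For (ii), running any rule with probability $\alpha$ is valid, so $\Delta\le1-\alpha$. For the reverse bound, take $w\equiv1$ and hits uniform on $[0,1/2]$. Then $\|m\|_\infty=1+b$ and $\chi=b^2$.

Consider the rule that stops at $T$ if more than $T(1/2+b/4)$ p-values lie below $1/2$. By Hoeffding's inequality, both of its error probabilities are at most $e^{-Tb^2/8}$. The probability of no hit is at most $e^{-Tb}$. Hence $J^*\to1$ whenever $Tb^2\to\infty$.

If $k=1$ and $T\to\infty$, take $b=T^{-1/4}$ and apply Theorem 1(i). If $\eta\to\infty$, take $b^2=\sqrt\eta/T$, which tends to zero because $\eta\le T$. Then $k\chi\sqrt G=\eta^{-1/2}$. Theorem 1(ii) bounds every valid reward by $\alpha/\pi+o(1)$ for each fixed $\pi<1$. Let $\pi\uparrow1$. □

## F PROOF OF PROPOSITION 3

*(i)* Choose a feasible rule within $1/(\alpha\sqrt G)$ of $J^*(\Pi)$, and let $\theta_0\le\alpha$ be its alarm probability on non-hits under $\Pi$. Let $W$ be the indicator that it raises an alarm on a target's first $T$ references, minus $\theta_0$. Apply Lemma E.2 with $\gamma=G^{-1/2}$. If $\gamma>\alpha/2$, the claim is trivial.

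*(ii)* Let $d=\lceil1/\varepsilon\rceil$, and let $Q>d$ be a prime. A target is a pair $(j,\varphi)$. Here $j$ is uniform on $\{0,\dots,d-1\}$, and $\varphi$ is uniform among polynomials over $\mathbb F_Q$ of degree at most $T-1$ with $\varphi(0)=j$.

Each candidate displays a binary flag and an independent tag $(x,\varphi(x))$, with $x$ uniform on $\mathbb F_Q\setminus\{0\}$. The hit probability is $1/2$. Hits are always flagged, and non-hits are flagged with probability $1-2^{-j}$. A generated candidate is thus flagged with probability $1-2^{-(j+1)}$.

To obtain p-values, partition $[0,1]$ into one interval for each flag–tag pair, with length equal to its pooled non-hit probability. Draw the p-value uniformly from the corresponding interval. The resulting population $\Pi$ is balanced.

If the $T$ values of $x$ are distinct, interpolation reveals $j$. A level-$\alpha$ binomial test on the flags then has power tending to one as $T\to\infty$, uniformly over the $d$ values of $j$. Raise no alarm if some $x$ repeats. Taking first $T$ and then $Q$ large gives $J^*(\Pi)\ge1-\varepsilon$.

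Now let $\Pi'$ have the same tags and no hits, with flag probability $1-2^{-j'}$, where $j'=j+1\bmod d$. Any $T-1$ tags from a target are jointly independent of $j$, and both $j$ and $j'$ are uniform. For $k\le T-1$, the references therefore have the same law under $\Pi$ and $\Pi'$. The new target's trajectory also has the same law unless $j=d-1$. Validity under $\Pi'$ gives

$$\mathbb P_\Pi(\tau\le T)\le\mathbb P_{\Pi'}(\tau\le T)+1/d\le\alpha+\varepsilon.\qquad\square$$
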